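\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\Eff}{\mathcal{E}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{center}
\begin{LARGE}
Tuning the pseudo-marginal random walk Metropolis in finite dimensions: bounds that hold for every noise distribution
\end{LARGE}

\vspace{1cm}
\textbf{Abstract}
\end{center}

The best scaling for the pseudo-marginal random walk Metropolis algorithm is known to depend little on the noise in the estimate of the target, in a high-dimensional limit and for log-concave noise. We obtain bounds for the expected squared jumping distance of the algorithm itself, in every dimension and for every noise distribution. For any log-concave target and any symmetric jump distribution, a scaling that is optimal without noise is more than $22.7\%$ efficient with noise, and no guarantee above $25\%$ is possible. For symmetric log-concave targets we find the exact worst case, $29.85\ldots\%$. A guarantee of this kind holds over the densities $\pi$ with $\pi^{-1/p}$ convex if and only if $p>4$. For a Gaussian target with Gaussian jumps of the same shape, in any dimension $d$, the optimal scaling is unique and lies between $2.38/\sqrt d$ and $2\sqrt2/\sqrt d$, and every scaling between the exact end points is more than $94.8\%$ efficient. The Gaussian constants also hold for product targets as $d\to\infty$, uniformly over the noise.

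\medskip
\textbf{Classification}: 65C05, 65C40.

\section{Introduction}

Pseudo-marginal algorithms \citep{Beau03,AR09} sample from a density $\pi$ on $\R^d$ using unbiased estimates in place of its values. Write the estimate at $x$ as $\pi(x)e^W$, where the additive noise $W\in[-\infty,\infty)$ has distribution $g$ and $\E[e^W]=1$. From the state $(x,w)$, the pseudo-marginal random walk Metropolis (PsMRWM) proposes $x^*=x+\lambda Y$, draws $w^*$ from $g$, and moves to $(x^*,w^*)$ with probability
\[
1\wedge\frac{\pi(x^*)e^{w^*}}{\pi(x)e^{w}}.
\]
Here the jump $Y$ has a symmetric distribution and $\lambda>0$ is the scaling. The distribution $\pi(x)\md x\,e^wg(\md w)$ is invariant. As in the work described below, we take $g$ to be the same at every $x$.

Changing the number of particles or importance samples changes $g$, usually in a way that cannot be described explicitly. It is therefore useful to know how well a scaling chosen for one noise distribution will serve for another.

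\citet{STRR15} derived the limit, as $d\to\infty$, of the expected squared jumping distance (ESJD), as a function of a normalised scaling $\ell$. \citet{S16} proved three facts about this limit. Its maximiser is at least $\ell_*\approx2.38$, the value found by \citet{RGG97} in the absence of noise. If $g$ is log-concave, the maximiser is at most $2\sqrt2$. Finally, the efficiencies at any two points of $[\ell_*,2\sqrt2]$ have a ratio above $0.70$. He conjectured that the upper bound holds for all $g$. These statements concern a limit in which $g$ is held fixed and the change in $\log\pi$ over a proposed jump is Gaussian. They give no guarantee for any particular target or dimension.

For fixed $d$, \citet{STRR15} and \citet{SDDP21} give numerical results for Gaussian targets with Gaussian noise. \citet{DPDK15} and \citet{S24} bound the asymptotic variance of general pseudo-marginal algorithms, with constants that deteriorate as the noise grows. We know of no earlier finite-dimensional guarantee on the choice of scaling that is uniform over the noise.

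We prove two such guarantees. Theorem \ref{thm.lc} covers every log-concave target, with no condition on smoothness, dimension or the shape of the jumps. It shows that noise multiplies the ESJD by an explicit, target-free factor, up to a universal constant and a halving of the scaling, and it determines the resulting worst-case efficiency exactly for symmetric targets. Theorem \ref{thm.gauss} covers Gaussian targets. It extends all three conclusions of \citet{S16} to every dimension and every $g$, and raises $0.70$ to the best possible constant, $0.948\ldots$.

Both theorems are stated and proved in Section \ref{sec.main}. Section \ref{sec.cond} determines how far log-concavity of the target can be weakened. Section \ref{sec.ex} gives the examples which show that the constants in Theorem \ref{thm.lc} are sharp, and then treats product targets. Section \ref{sec.disc} discusses consequences and limitations.

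\section{Set-up and main theoretical results}
\label{sec.main}

\subsection{The efficiency function}

Let $U$ and $U^*$ be independent copies of $e^W$ with $W\sim g$, and put $B=\log(U^*/U)$. Expectations involving $B$ are taken over the event $\{UU^*>0\}$. We assume nothing about $g$ beyond $\E[U]=1$. A subscript $0$ in place of $g$ refers to the noiseless case, $U\equiv1$, and $g_\sigma$ denotes the Gaussian noise distribution $N(-\sigma^2/2,\sigma^2)$.

At stationarity, a proposed jump $y$ is accepted with probability
\begin{equation}
\label{eq.alpha}
\alpha_g(y)=\int\E\left[U\pi(x)\wedge U^*\pi(x+y)\right]\md x .
\end{equation}
The value $\kappa_g:=\alpha_g(0)=\E[U\wedge U^*]\in(0,1]$ does not depend on the target. Fix any norm on $\R^d$ and suppose that $Y$ is not identically zero. The ESJD and the efficiency of the scaling $\lambda$ are
\[
J_g(\lambda)=\E\left[\|\lambda Y\|^2\alpha_g(\lambda Y)\right],
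\qquad
\Eff_g(\lambda)=\frac{J_g(\lambda)}{\sup_{\lambda'>0}J_g(\lambda')}.
\]
The supremum is positive, and it is finite whenever $\pi$ has a finite variance. In this notation the limiting ESJD of \citet{STRR15} is
\begin{equation}
\label{eq.limit}
J_g^{(\infty)}(\ell)=2\ell^2\,\E\left[U\,\Phi\left(\frac B\ell-\frac\ell2\right)\right],
\end{equation}
where $\Phi$ is the standard Gaussian distribution function and the factor $U$ accounts for the stationary law of the current noise. The maximiser of $J_0^{(\infty)}$ is $\ell_*=2.3812\ldots$.

For any target, $\kappa_g\alpha_0\le\alpha_g\le\alpha_0$ \citep{DPDK15,AV15}. This gives $\Eff_g\ge\kappa_g\Eff_0$, but $\kappa_g$ can be arbitrarily small. To remove the dependence on $g$ we compare $\alpha_g/\kappa_g$ with the Hellinger affinity
\[
H(y)=\int\sqrt{\pi(x)\pi(x+y)}\,\md x .
\]
Let $\mu_0$ be the Cauchy distribution with density proportional to $1/(1+4t^2)$, and set
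\[
\mu_g(\md t)=\kappa_g^{-1}\left|\E\left[U^{1/2+it}\right]\right|^2\mu_0(\md t),
\]
with the convention $0^{1/2+it}=0$. The next result, proved in Appendix \ref{app.rep}, rests on a classical Fourier formula for the minimum of two numbers, familiar for example from option pricing \citep{L01}.

\begin{proposition}
\label{prop.rep}
For every target and every $g$ the following hold.
\begin{enumerate}
\item $\mu_g$ is a symmetric probability measure, and $\int e^{itr}\mu_g(\md t)\ge e^{-|r|/2}$ for all $r\in\R$.
\item $\displaystyle \alpha_g(y)/\kappa_g=\int\mu_g(\md t)\int\pi(x)^{1/2-it}\pi(x+y)^{1/2+it}\,\md x$.
\item $\alpha_0(y)\le\alpha_g(y)/\kappa_g\le H(y)$.
\item If $g=g_\sigma$ and $\sigma\to\infty$, then $\mu_g$ converges weakly to the point mass at $0$, and $\alpha_g(y)/\kappa_g\to H(y)$.
\end{enumerate}
\end{proposition}

\subsection{Insensitivity}

For $L\ge0$ define
\[
\Lambda_g(L)=\kappa_g^{-1}\,\E\left[U\wedge U^*\wedge e^{-L}\sqrt{UU^*}\right],
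\qquad
\gamma_g=\frac{4e^{-2}}{\max_{L\ge0}L^2\Lambda_g(L)} .
\]

\begin{theorem}
\label{thm.lc}
Let $\pi$ be a log-concave density on $\R^d$, for any $d\ge1$. For every jump distribution, every noise distribution $g$ and every $\lambda>0$:
\begin{enumerate}
\item $J_0(\lambda)\le J_g(\lambda)/\kappa_g\le 8e^{-1/2}J_0(\lambda/2)$.
\item $\displaystyle\Eff_g(\lambda)\ge\frac{\Eff_0(\lambda)}{3+2\log2}$ and $\displaystyle\Eff_0(\lambda/2)\ge\frac{\sqrt e}{8}\,\Eff_g(\lambda)$.
\item If $\pi$ is symmetric about a point, then $\Eff_g(\lambda)\ge\gamma\,\Eff_0(\lambda)$, where
\[
\gamma=2(2-\sqrt3)^2e^{\sqrt3-1}=0.2985\ldots.
\]
\item If, in addition, $g$ has a log-concave density, then $\Eff_g(\lambda)\ge\gamma_g\,\Eff_0(\lambda)$.
\end{enumerate}
The constants in Parts 1 and 3 are the best possible, and so is the constant in Part 4 for each such $g$. The constant $1/(3+2\log2)=0.2279\ldots$ in Part 2 cannot be replaced by any number above $1/4$.
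\end{theorem}

Since $\Lambda_g(L)\le e^{-L}\E[\sqrt U]^2/\kappa_g$, we have $\gamma_g\ge\kappa_g/\E[\sqrt U]^2$. For $g_\sigma$ this lower bound is $2e^{\sigma^2/4}\Phi(-\sigma/\sqrt2)$, which exceeds $0.61$ at the commonly recommended value $\sigma=1$.

In the generality of Theorem \ref{thm.lc} the position of the optimum cannot be controlled; see Section \ref{sec.sharp}. For Gaussian targets it can. Let $\pi$ be Gaussian with variance matrix $V$, let $Y\sim N(0,V)$, and write $J_g^{(d)}(\ell)=J_g(\ell/\sqrt d)$. For $d=\infty$ we use \eqref{eq.limit}.

\begin{theorem}
\label{thm.gauss}
For every $d\in\{1,2,\dots,\infty\}$ and every noise distribution $g$:
\begin{enumerate}
\item $J_g^{(d)}$ has a unique maximiser, $\hat\ell_g^{(d)}$, and $\ell_*\le\hat\ell_0^{(d)}\le\hat\ell_g^{(d)}<2\sqrt2$.
\item With $s_*=\ell_*^2/8$, all $\ell_1,\ell_2\in[\ell_*,2\sqrt2]$ satisfy
\[
J_g^{(d)}(\ell_1)/J_g^{(d)}(\ell_2)\ge s_*e^{1-s_*}=0.9483\ldots.
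\]
\item $J_g^{(d)}(2.6)>0.986\,\max_\ell J_g^{(d)}(\ell)$.
\end{enumerate}
The bound $2\sqrt2$ is the best possible for each $d$, and the constant in Part 2 is the best that holds for all $d$ and $g$.
\end{theorem}

At $d=\infty$ the upper bound in Part 1 is the one conjectured by \citet{S16}. The point of Theorem \ref{thm.gauss} is that no constant needs to be adjusted when $d$ is finite, even when $d=1$.

\subsection*{Proof of Theorem \ref{thm.lc}}

Define
\[
F(y,b)=\int e^{-b/2}\pi(x)\wedge e^{b/2}\pi(x+y)\,\md x,
\]
so that $\alpha_0(y)=F(y,0)$ and $\alpha_g(y)=\E[\sqrt{UU^*}\,F(y,B)]$. If $\alpha_0(y)=0$ then $\alpha_g(y)=0$, and such $y$ contribute nothing to $J_g$. For all other $y$ write $\alpha_0(y)=e^{-L}$.

The following lemma, proved in Appendix \ref{app.lc}, is the heart of the argument. In Part 2 the first term of the maximum is attained by an exponential density and the second by a Laplace density.

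\begin{lemma}
\label{lem.lc}
Let $\pi$ be log-concave and let $\alpha_0(y)=e^{-L}>0$.
\begin{enumerate}
\item $\alpha_0(cy)\ge e^{-cL}$ for all $c\in(0,1]$.
\item $H(y)\le\max\{e^{-L/2},\,(1+L)e^{-L}\}$.
\item If $\pi$ is symmetric about a point, then $F(y,b)\le e^{-L}\wedge e^{-|b|/2}$ for all $b$, and $H(y)\le(1+L)e^{-L}$.
\end{enumerate}
\end{lemma}

Suppose that, for constants $C_i\ge0$ and $c_i\in(0,1]$, we have $\alpha_g(y)/\kappa_g\le\sum_iC_ie^{-c_iL}$ for all $y$. By Part 1 of Lemma \ref{lem.lc} we may replace $e^{-c_iL}$ by $\alpha_0(c_iy)$. Multiplying by $\|y\|^2$ and averaging over $y=\lambda Y$ gives
\begin{equation}
\label{eq.master}
\frac{J_g(\lambda)}{\kappa_g}\le\sum_i\frac{C_i}{c_i^{2}}J_0(c_i\lambda)\le\Big(\sum_i\frac{C_i}{c_i^{2}}\Big)\sup J_0 .
\end{equation}
Also $J_g/\kappa_g\ge J_0$ by Part 3 of Proposition \ref{prop.rep}, so
\begin{equation}
\label{eq.master2}
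\Eff_g(\lambda)\ge\Big(\sum_i C_i/c_i^{2}\Big)^{-1}\Eff_0(\lambda).
\end{equation}
It remains to choose the $C_i$ and $c_i$. In Parts 1 to 3 we do this by bounding $H(y)$, which is at least $\alpha_g(y)/\kappa_g$. Maximising $(1+L)e^{-(1-c)L}$ over $L$ shows that, for $0<c<1$,
\begin{equation}
\label{eq.tangent}
(1+L)e^{-L}\le\frac{e^{-c}}{1-c}\,e^{-cL}.
\end{equation}

\textit{Proof of Part 1}: the lower bound has just been noted. Part 2 of Lemma \ref{lem.lc} and \eqref{eq.tangent} with $c=1/2$ give $H(y)\le2e^{-1/2}e^{-L/2}$, because $2e^{-1/2}>1$. Now apply \eqref{eq.master}.

\textit{Proof of Part 2}: the maximum of $1+L-e^{L/2}$ is $2\log2-1$, so Part 2 of Lemma \ref{lem.lc} gives
\[
H(y)\le e^{-L/2}+(2\log2-1)e^{-L}.
\]
The sum in \eqref{eq.master2} is then $4+(2\log2-1)$, which proves the first inequality. For the second, Part 1 gives
\[
J_0(\lambda/2)\ge\frac{\sqrt e}{8}\,\Eff_g(\lambda)\,\frac{\sup J_g}{\kappa_g}\ge\frac{\sqrt e}{8}\,\Eff_g(\lambda)\sup J_0 .
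\]

\textit{Proof of Part 3}: by Part 3 of Lemma \ref{lem.lc} and \eqref{eq.tangent}, inequality \eqref{eq.master2} holds with the constant $c^2(1-c)e^c$. Take $c=\sqrt3-1$.

\textit{Proof of Part 4}: Part 3 of Lemma \ref{lem.lc} gives $\alpha_g(y)/\kappa_g\le\Lambda_g(L)$. Now
\[
\kappa_g\Lambda_g(L)=\iint g(w)g(w^*)\exp\left(\min\left\{w,\,w^*,\,\frac{w+w^*}2-L\right\}\right)\md w\,\md w^*
\]
has an integrand that is log-concave in $(w,w^*,L)$. Integrating out some of the variables of a log-concave function leaves a log-concave function \citep{P73}, so $\Lambda_g$ is log-concave.

The function $e^L\Lambda_g(L)$ is positive, bounded and non-decreasing. Hence $L^2\Lambda_g(L)$ attains its maximum at some $L_g\ge2$. Put $c=2/L_g\le1$. Since $L_g$ maximises $2\log L+\log\Lambda_g(L)$, the concave function $\log\Lambda_g$ has a supporting line of slope $-c$ at $L_g$. That is,
\[
\Lambda_g(L)\le e^2\Lambda_g(L_g)\,e^{-cL}.
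\]
So \eqref{eq.master2} holds with the constant $c^2e^{-2}/\Lambda_g(L_g)=\gamma_g$.

The statements about best possible constants are proved in Section \ref{sec.sharp}. \qed

\subsection*{Proof of Theorem \ref{thm.gauss}}

After an affine change of variables, $\pi$ and the law of $Y$ are both $N(0,I_d)$. Then $\alpha_g(y)$ depends only on the Euclidean length $|y|$. The direction of $Y$ is independent of its length, so changing the norm multiplies $J_g$ by a constant, and we use $|\cdot|$.

For $X\sim\pi$, the variable $R=\log\{\pi(X+y)/\pi(X)\}$ is $N(-|y|^2/2,|y|^2)$. Write $v=1+4t^2$. The inner integral in Part 2 of Proposition \ref{prop.rep} is $\E[e^{(1/2+it)R}]=e^{-v|y|^2/8}$, and therefore
\[
\alpha_g(y)=\kappa_g\,a_g(|y|^2/8),\qquad\text{where}\quad a_g(s):=\int e^{-sv}\mu_g(\md t).
\]
Evaluating $\alpha_g(y)=\E[U\wedge U^*e^R]$ directly also shows that $J_g^{(\infty)}(\ell)=\ell^2\alpha_g(y)$ when $|y|=\ell$. Put $j_g(s)=sa_g(s)$ and $s=\ell^2/8$. Let $S\sim\chi_d^2/d$, with $S\equiv1$ if $d=\infty$. In all cases
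\[
J_g^{(d)}(\ell)=8\kappa_gK_g(s),\qquad\text{where}\quad K_g(s):=\E[j_g(sS)].
\]
Averaging over the length of the jump in this way follows \citet{SR09}.

Define $\eta_g(s)=-sa_g'(s)/a_g(s)$. The next lemma is proved in Appendix \ref{app.gauss}. The inequality $\eta_g\le\eta_0$ is due to \citet{S16}; we include a short proof that needs no density for $g$.

\begin{lemma}
\label{lem.gauss}
For every $g$ the following hold.
\begin{enumerate}
\item $s<\eta_g(s)\le\eta_0(s)$ for all $s>0$.
\item $\eta_0$ is strictly increasing and concave, and $\eta_0(s_*)=1$.
\item There is an $x_g\in(0,1)$ such that $j_g'>0$ on $(0,x_g)$ and $j_g'<0$ on $(x_g,\infty)$.
\end{enumerate}
\end{lemma}

Fix $s$, let $\theta_g(s)=sK_g'(s)/K_g(s)$, and let $\tilde\E$ denote expectation when the law of $S$ is reweighted by $j_g(sS)/K_g(s)$. Both $j_g(x)$ and $xj_g'(x)$ are bounded, so we can compute $\theta_g$ in two ways: by differentiating $j_g$, or by differentiating the density of $sS$, which is proportional to $s^{-d/2}x^{d/2-1}e^{-dx/(2s)}$. The results are
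\begin{equation}
\label{eq.twoways}
\theta_g(s)=1-\tilde\E[\eta_g(sS)],\qquad\tilde\E[S]=1+\frac{2\theta_g(s)}d .
\end{equation}
These also hold for $d=\infty$, with $1/d=0$. By Lemma \ref{lem.gauss},
\[
sS<\eta_g(sS)\le\eta_0(s)+s\eta_0'(s)(S-1).
\]
Both bounds are linear in $S$. Substituting them into \eqref{eq.twoways} and solving for $\theta_g$ gives
\begin{equation}
\label{eq.theta}
\frac{1-\eta_0(s)}{1+2s\eta_0'(s)/d}\le\theta_g(s)<\frac{1-s}{1+2s/d}.
\end{equation}

\textit{Proof of Part 1}: by \eqref{eq.theta}, $K_g'>0$ on $(0,s_*)$ and $K_g'<0$ on $[1,\infty)$. For $d=\infty$, uniqueness is Part 3 of Lemma \ref{lem.gauss}. For $d<\infty$, $K_g'(s)$ is a positive multiple of
\[
\int_0^\infty j_g'(x)\,x^{d/2}\exp\left\{\frac{d(x_g-x)}{2s}\right\}\md x .
\]
For each $x\ne x_g$ the integrand is strictly decreasing in $s$. So $K_g'$ has exactly one zero, which lies in $[s_*,1)$.

Since $\eta_g\le\eta_0$, the ratio $j_g/j_0$ is non-decreasing. Reweighting by a non-decreasing function of $S$ cannot reduce its mean, so the second identity in \eqref{eq.twoways} gives $\theta_g\ge\theta_0$ when $d<\infty$. The first identity gives the same when $d=\infty$. Hence $\hat\ell_g^{(d)}\ge\hat\ell_0^{(d)}$.

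\textit{Proof of Part 2}: on $[s_*,1]$ we have $1-\eta_0(s)\le0\le1-s$, so \eqref{eq.theta} implies $1-\eta_0(s)\le\theta_g(s)\le1-s$. Dividing by $s$ and integrating gives, for $s_*\le s_1\le s_2\le1$,
\begin{equation}
\label{eq.ratio}
\frac{j_0(s_2)}{j_0(s_1)}\le\frac{K_g(s_2)}{K_g(s_1)}\le\frac{s_2e^{-s_2}}{s_1e^{-s_1}},
\end{equation}
where $j_0(s)=2s\Phi(-\sqrt{2s})$. The left side is at least $j_0(1)/j_0(s_*)=0.949\ldots$, and the right side is at most $1/(s_*e^{1-s_*})$. The claim follows.

\textit{Proof of Part 3}: $\ell=2.6$ corresponds to $s=0.845$. Apply \eqref{eq.ratio} between this point and the maximiser. If the maximiser is larger, the efficiency is at least $0.845\,e^{0.155}=0.9866\ldots$. If it is smaller, the efficiency is at least $j_0(0.845)/j_0(s_*)=0.987\ldots$.

Finally, take $g=g_\sigma$ and let $\sigma\to\infty$. By Part 4 of Proposition \ref{prop.rep},
\[
K_g(s)\to\E[sSe^{-sS}]=s(1+2s/d)^{-1-d/2},
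\]
and by \eqref{eq.ratio} the convergence is uniform on $[s_*,1]$. The limit has its unique maximum at $s=1$, so $\hat\ell_g^{(d)}\to2\sqrt2$. At $d=\infty$ the limit is $se^{-s}$, which attains the constant in Part 2. \qed

\section{The log-concavity condition}
\label{sec.cond}

In Theorem \ref{thm.lc} log-concavity is required of the target, and it cannot be replaced by unimodality. Take $d=1$, $Y\sim N(0,1)$ and a Student-$t$ target with $\nu\in(2,3)$ degrees of freedom. The variance is finite, so $J_0$ is bounded. However, restricting the integral that defines $H$ to $[0,1]$ shows that, for some $c>0$,
\begin{equation}
\label{eq.student}
H(y)\ge c|y|^{-(\nu+1)/2}\qquad(|y|\ge1).
\end{equation}
Thus $\E[(\lambda Y)^2H(\lambda Y)]\to\infty$ as $\lambda\to\infty$. By Proposition \ref{prop.rep}, $\sup J_{g_\sigma}/\kappa_{g_\sigma}\to\infty$ as $\sigma\to\infty$, whereas $J_g(\lambda)/\kappa_g\le\lambda^2$. The efficiency of every fixed scaling therefore tends to zero.

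Some polynomial tails can nevertheless be allowed. For $p>0$ let $\mathcal C_p$ be the class of densities, in any dimension, that have a finite variance and for which $\pi^{-1/p}$ is convex (with values in $(0,\infty]$). It contains all log-concave densities, and the $d$-dimensional Student-$t$ densities with $\nu>2$ and $\nu+d\ge p$.

\begin{proposition}
\label{prop.tail}
There is a constant $\gamma(p)>0$ such that $\Eff_g(\lambda)\ge\gamma(p)\Eff_0(\lambda)$ for all $\pi\in\mathcal C_p$, all jump distributions, all $g$ and all $\lambda$, if and only if $p>4$.
\end{proposition}

\begin{proof}
Let $p>4$. We show that, for a constant $C_p$ depending only on $p$,
\begin{equation}
\label{eq.mix}
H(y)\le C_p\int_0^1c^{p/2-1}\alpha_0(cy)\,\md c .
\end{equation}
This is enough, since it gives
\[
J_0(\lambda)\le\frac{J_g(\lambda)}{\kappa_g}\le C_p\int_0^1c^{p/2-3}J_0(c\lambda)\,\md c\le\frac{C_p}{p/2-2}\,\sup J_0 .
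\]

Both sides of \eqref{eq.mix} are integrals over the lines parallel to $y$. It therefore suffices to prove it, for all $y\in\R$, with $\pi$ replaced by an integrable $f$ on $\R$ such that $f^{-1/p}$ is convex and $\int f>0$. Such an $f$ is unimodal. It is also bounded, since if $f^{-1/p}$ approached zero then convexity would make $\int f$ infinite. After changing $f$ at the end points of its support, translating and rescaling both axes, we may assume that $f(0)=\max f=\int f=1$.

If $\rho=f(x)^{-1/p}<\infty$, then $\rho\ge1$ and $f(ux)\ge(1+u\rho)^{-p}$ for $u\in[0,1]$. Hence
\[
1\ge|x|\int_0^{1/\rho}(1+u\rho)^{-p}\,\md u\ge\frac{|x|}{2p\rho}.
\]
So $f(x)\le1\wedge(2p/|x|)^p$, and $\int\sqrt f\le8p$. One of $|x|$ and $|x+y|$ is at least $|y|/2$, which gives $H(y)\le1\wedge16p(4p/|y|)^{p/2}$.

On the other hand, the sets $\{f>u\}$ are intervals. Writing $|\cdot|$ also for their length,
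\[
\alpha_0(y)=\int_0^1\big(|\{f>u\}|-|y|\big)_+\,\md u\ge(1-|y|)_+ .
\]
The integral in \eqref{eq.mix} is thus at least $(1\vee|y|)^{-p/2}\int_0^1u^{p/2-1}(1-u)\,\md u$. This proves \eqref{eq.mix}.

Now let $p\le4$. The one-dimensional Student-$t$ density with $\nu=3$ belongs to $\mathcal C_p$. For $X$ with this density, $\alpha_0(y)=2\,\mathbb P(X>|y|/2)$, so $y^2\alpha_0(y)\le y^2\wedge C/|y|$. The bound \eqref{eq.student} still holds, and gives $y^2H(y)\ge c$ for $|y|\ge1$.

Let $Y$ be uniform on $\{\pm2,\pm4,\dots,\pm2^n\}$. Summing geometric series gives $n\sup J_0\le C'$, with $C'$ free of $n$. Also $nJ_0(2^{-n})\ge\alpha_0(1)$. So $\Eff_0(2^{-n})$ is bounded away from zero as $n\to\infty$. For every $g$ we have $nJ_g(2^{-n})/\kappa_g\le4/3$, while $J_g(1)/\kappa_g\ge c/2$ if $g=g_\sigma$ with $\sigma$ large enough, depending on $n$. For such $g$, $\Eff_g(2^{-n})\le8/(3cn)\to0$.
\end{proof}

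\section{Examples}
\label{sec.ex}

\subsection{Targets that attain the bounds}
\label{sec.sharp}

We now prove the last two sentences of Theorem \ref{thm.lc}. Direct integration gives the following formulae in one dimension.
\begin{itemize}
\item For the uniform density on $[0,w]$, $\alpha_g(y)/\kappa_g=(1-|y|/w)_+$ for every $g$.
\item For the Laplace density $e^{-|x|}/2$, $F(y,b)=e^{-|y|/2}\wedge e^{-|b|/2}$. With $L=|y|/2$ we obtain $\alpha_0(y)=e^{-L}$, $\alpha_g(y)/\kappa_g=\Lambda_g(L)$ and $H(y)=(1+L)e^{-L}$.
\item For the standard exponential density, $\alpha_0(y)=e^{-|y|}$ and $H(y)=e^{-|y|/2}$.
\end{itemize}
The uniform target gives equality in the lower bound of Part 1. The Laplace target, with $Y=\pm1$, $\lambda=2$ and $g=g_\sigma$, gives equality in the upper bound in the limit $\sigma\to\infty$.

For the other parts, let $f$ be the Laplace or the exponential density. Let $h_g(y)$ be the value of $y^2\alpha_g(y)/\kappa_g$ for the target $f$, and put $m_g=\max_yh_g(y)$. Given $\epsilon>0$, choose $w$ so that $u(y):=y^2(1-y/w)_+$ has maximum $(1+\epsilon)m_0$ over $y>0$.

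Let $\pi$ be the product of $f$ and the uniform density on $[0,w]$. It is log-concave, and it is symmetric about a point when $f$ is Laplace. Let $Y$ be uniform on the four points $(\pm1,0)$ and $(0,\pm N)$. In the Euclidean norm,
\[
2J_g(\lambda)/\kappa_g=h_g(\lambda)+u(N\lambda).
\]
For $\lambda\ge w/N$ we have $2J_0(\lambda)\le m_0<\max u$, so any maximiser $\hat\lambda_0$ of $J_0$ is less than $w/N$. As $h_g(\lambda)\le\lambda^2$,
\[
\Eff_0(\hat\lambda_0)=1,\qquad\Eff_g(\hat\lambda_0)\le\frac{(1+\epsilon)m_0+w^2/N^2}{m_g}.
\]
Letting $N\to\infty$ and then $\epsilon\to0$ shows that no constant above $m_0/m_g$ can be valid for the noise distribution $g$.

For the Laplace density, $m_0/m_g=\gamma_g$, so Part 4 is sharp. For $g=g_\sigma$ we have $m_g\to\max_yy^2H(y)$ as $\sigma\to\infty$, by Parts 3 and 4 of Proposition \ref{prop.rep}. For the Laplace density this maximum is at $L=1+\sqrt3$, and $m_0/m_g\to\gamma$, so Part 3 is sharp. For the exponential density, $m_0/m_g\to4e^{-2}/(16e^{-2})=1/4$, as claimed for Part 2. \qed

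\medskip
If $m_g>(1+\epsilon)m_0$ and $N$ is large, then the optimal scalings under $g$ are the maximisers of $h_g$, which do not depend on $N$. Since $\hat\lambda_0<w/N$, the ratio of the noisy to the noiseless optimal scaling is unbounded over the setting of Theorem \ref{thm.lc}.

\subsection{Product targets}

For the product targets of classical optimal-scaling theory, the constants of Theorem \ref{thm.gauss} apply to the actual ESJD in high dimensions, however the noise varies with $d$. Let $f$ be a density on $\R$ such that $\sqrt f$ is absolutely continuous, $I:=4\int\{(\sqrt f)'\}^2<\infty$, and $\int|x|^\epsilon f(x)\,\md x<\infty$ for some $\epsilon>0$. It need not be log-concave. Take $\pi(x)=\prod_{i=1}^df(x_i)$, $Y\sim N(0,I_d)$ and the Euclidean norm, and put $Q_g^{(d)}(\ell)=I\,J_g(\ell/\sqrt{dI})$.

\begin{proposition}
\label{prop.prod}
As $d\to\infty$,
\[
\sup_g\,\sup_{\ell>0}\ \kappa_g^{-1}\left|Q_g^{(d)}(\ell)-J_g^{(\infty)}(\ell)\right|\to0 .
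\]
Consequently, for each $\delta>0$ there is a $d_0$, depending only on $f$ and $\delta$, such that the following hold for all $d\ge d_0$ and all $g$. Every maximiser of $Q_g^{(d)}$ lies in $[\ell_*-\delta,2\sqrt2+\delta]$; every $\ell\in[\ell_*,2\sqrt2]$ is more than $94.8\%$ efficient; and $\ell=2.6$ is more than $98.6\%$ efficient.
\end{proposition}

The proof is in Appendix \ref{app.prod}. Because of the division by $\kappa_g$, the result remains informative when the noise is so large that the acceptance rate tends to zero.

\section{Discussion}
\label{sec.disc}

For log-concave targets, the choice of scaling and the choice of estimator separate, at a cost that is bounded independently of the dimension. The proof of Theorem \ref{thm.lc} shows that
\[
\kappa_g\sup J_0\le\sup J_g\le(3+2\log2)\,\kappa_g\sup J_0 .
\]
Suppose that an iteration with noise $g$ has cost $c_g$, whatever the scaling. Choose $g$ from the available estimators to maximise $\kappa_g/c_g$, and choose $\lambda$ to maximise $J_0$. The resulting ESJD per unit cost is more than $22.7\%$ of the joint optimum. This needs no assumption on the form of the noise or on its relation to the cost. Combining the two inequalities in Part 2 also gives $\Eff_{g'}(\lambda/2)\ge\Eff_g(\lambda)/22$ for any two noise distributions; we do not claim that this constant is sharp.

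The bounds extend to correlated noise. Suppose that $U$ and $U^*$ are independent and identically distributed only conditionally on some variable $\Xi$. This holds for the correlated pseudo-marginal algorithm of \citet{DDP18} when the correlation is non-negative and the noise is a position-free function of the auxiliary variables. Replacing $|\E[U^{1/2+it}]|^2$ by $\E\big[|\E[U^{1/2+it}\mid\Xi]|^2\big]$ in the definition of $\mu_g$ leaves all the proofs unchanged, except that of Part 4 of Theorem \ref{thm.lc}.

Some limitations remain. The exact constant for asymmetric log-concave targets is only located between $0.2279$ and $0.25$. The examples of Section \ref{sec.sharp} use jumps on two very different scales, so a larger constant may hold for Gaussian jumps. We have assumed throughout that the noise does not depend on position. Finally, our criterion is the ESJD, which in finite dimensions is only a proxy for asymptotic variance. The scalings that \citet{SDDP21} obtain by numerically optimising asymptotic variance per unit cost are somewhat below $2.38$ for small $d$, and sufficiently heavy-tailed noise can make the asymptotic variance infinite \citep{S24}.

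\appendix

\section{Proof of Proposition \ref{prop.rep}}
\label{app.rep}

The characteristic function of $\mu_0$ is $e^{-|r|/2}$, and $a\wedge b=\sqrt{ab}\,e^{-|\log(b/a)|/2}$ for $a,b>0$. So for all $a,b\ge0$,
\begin{equation}
\label{eq.min}
a\wedge b=\int a^{1/2-it}b^{1/2+it}\mu_0(\md t).
\end{equation}
Take $a=Ue^{-r/2}$ and $b=U^*e^{r/2}$. Since $\E[\sqrt{UU^*}]\le1$, Fubini's theorem gives
\[
\kappa_g\int e^{itr}\mu_g(\md t)=\E\left[Ue^{-r/2}\wedge U^*e^{r/2}\right]\ge\kappa_ge^{-|r|/2},
\]
with equality at $r=0$. Symmetry of $\mu_g$ is clear from its definition, so Part 1 holds.

Part 2 follows in the same way from \eqref{eq.alpha} and \eqref{eq.min}, with $a=U\pi(x)$ and $b=U^*\pi(x+y)$. The inner integral in Part 2 has modulus at most $H(y)$, which gives the upper bound in Part 3. The lower bound follows from
\[
U\pi(x)\wedge U^*\pi(x+y)\ge(U\wedge U^*)\{\pi(x)\wedge\pi(x+y)\}.
\]

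For $g=g_\sigma$ we have $|\E[U^{1/2+it}]|^2=e^{-\sigma^2(1/4+t^2)}$. So $\mu_g$ has density proportional to $e^{-\sigma^2t^2}/(1+4t^2)$, and it concentrates at $0$ as $\sigma\to\infty$. The inner integral in Part 2 is bounded and continuous in $t$, and equals $H(y)$ at $t=0$. This proves Part 4. \qed

\section{Proof of Lemma \ref{lem.lc}}
\label{app.lc}

The integrand defining $F$ is the minimum of two log-concave functions of $(x,y,b)$, so it is log-concave. By the theorem of \citet{P73} quoted in Section \ref{sec.main}, $F$ is log-concave in $(y,b)$. From its definition,
\begin{equation}
\label{eq.F}
e^{-L}e^{-|b|/2}\le F(y,b)\le e^{-|b|/2},\qquad\int_{-\infty}^\infty F(y,b)\,\md b=4H(y).
\end{equation}
The last identity holds because $\int(e^{-b/2}a_1\wedge e^{b/2}a_2)\,\md b=4\sqrt{a_1a_2}$ for $a_1,a_2\ge0$.

\textit{Proof of Part 1}: $F(cy,0)\ge F(y,0)^cF(0,0)^{1-c}$, and $F(0,0)=1$.

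\textit{Proof of Part 2}: the concave function $b\mapsto\log F(y,b)$ has a supporting line at $b=0$. Call its slope $\beta/2$; the first inequality in \eqref{eq.F} forces $|\beta|\le1$. Using \eqref{eq.F} again, with $u=b/2$,
\[
H(y)\le H_\beta:=\frac12\int_{-\infty}^\infty e^{-L+\beta u}\wedge e^{-|u|}\,\md u .
\]
The function $H_\beta$ is even and continuous in $\beta$, with $H_0=(1+L)e^{-L}$ and $H_1=e^{-L/2}$. We must show that $H_\beta\le M:=\max\{H_0,H_1\}$ for $0<\beta<1$. If $L=0$ then $H_\beta=1$, so assume $L>0$.

The two functions under the integral cross at $u=-L/(1-\beta)$ and $u=L/(1+\beta)$. Integrating over the three pieces gives
\[
H_\beta=\frac{G(1+\beta)-G(1-\beta)}{2\beta},\qquad G(x):=xe^{-L/x},\quad G(0):=0 .
\]
Here $G'(x)=(1+L/x)e^{-L/x}$ and $G''(x)=L^2x^{-3}e^{-L/x}$. On $[0,1]$ define
\[
D(\beta)=G(1+\beta)-G(1-\beta)-2M\beta .
\]
Then $D(0)=0$, $D'(0)=2(H_0-M)\le0$ and $D(1)=2(H_1-M)\le0$. With $z=\log\{(1+\beta)/(1-\beta)\}$, the second derivative $D''(\beta)=G''(1+\beta)-G''(1-\beta)$ has the same sign as
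\[
\log\frac{G''(1+\beta)}{G''(1-\beta)}=L\sinh z-3z .
\]
Since $z^{-1}\sinh z$ increases to infinity, there is a $\beta_0\in[0,1)$ such that $D$ is concave on $[0,\beta_0]$ and convex on $[\beta_0,1]$. On the first interval, $D(\beta)\le\beta D'(0)\le0$. On the second, $D(\beta)\le\max\{D(\beta_0),D(1)\}\le0$. Hence $H_\beta\le M$.

\textit{Proof of Part 3}: if $\pi$ is symmetric about $x_0$, the substitution $x\mapsto2x_0-x-y$ shows that $F(y,b)=F(y,-b)$. An even log-concave function is largest at zero, so $F(y,b)\le e^{-L}$. Combining this with \eqref{eq.F} gives the bound on $F$, and then $H(y)\le H_0$. \qed

\section{Proof of Lemma \ref{lem.gauss}}
\label{app.gauss}

The measure $v\,\mu_0(\md t)$ is a multiple of Lebesgue measure, and $|\E[U^{1/2+it}]|^2=\E[\sqrt{UU^*}e^{itB}]$. Evaluating a Gaussian integral over $t$ therefore gives
\begin{equation}
\label{eq.w}
-a_g'(s)=Cs^{-1/2}e^{-s}w_g(s),\qquad w_g(s):=\kappa_g^{-1}\E\left[\sqrt{UU^*}\,e^{-B^2/(16s)}\right],
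\end{equation}
where $C$ is an absolute constant. The function $w_g$ is positive and non-decreasing, and $w_0\equiv1$.

\textit{Proof of Part 1}: since $v>1$ for $t\ne0$ and $\mu_g$ has no atoms, $-a_g'>a_g$. That is, $\eta_g(s)>s$. By \eqref{eq.w}, $a_g'=w_ga_0'$, so
\[
a_g(s)=\int_s^\infty\{-a_0'(x)\}w_g(x)\,\md x\ge w_g(s)a_0(s).
\]
Hence $\eta_g\le\eta_0$.

\textit{Proof of Part 2}: with $Z\sim N(0,1)$, put $M_k(s)=\E[(s+Z^2/2)^{-k}]$. The substitution $z=t\sqrt{8s}$ gives
\[
\frac1{\eta_0(s)}=\frac{\int(sv)^{-1}e^{-sv}\,\md t}{\int e^{-sv}\,\md t}=M_1(s).
\]
So $\eta_0'=M_2/M_1^2>0$, and $\eta_0''=2(M_2^2-M_1M_3)/M_1^3\le0$ by the Cauchy--Schwarz inequality. Finally, $j_0'=a_0(1-\eta_0)$ vanishes at the maximiser $s_*$ of $j_0$.

\textit{Proof of Part 3}: by Part 1, $j_g'=a_g(1-\eta_g)<0$ on $[1,\infty)$. Since $w_g$ is non-decreasing, \eqref{eq.w} gives $a_g''\le-a_g'\{1+1/(2s)\}$. Therefore
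\[
j_g''=2a_g'+sa_g''\le-a_g'\,(s-3/2)<0\qquad\text{on }(0,1].
\]
As $j_g>0$ and $j_g(0+)=0$, the derivative $j_g'$ is positive near zero. So it changes sign exactly once, at a point of $(0,1)$. \qed

\section{Proof of Proposition \ref{prop.prod}}
\label{app.prod}

Let $u_t=f^{1/2+it}$, $v=1+4t^2$ and $Z\sim N(0,1)$. The map $z\mapsto z^{1+2it}$ is Lipschitz on $[0,\infty)$, and its derivative has modulus $\sqrt v$. So $u_t$ is absolutely continuous, with $\int|u_t|^2=1$ and $\int|u_t'|^2=vI/4$. By Plancherel's theorem,
\[
c_t(z):=\int\overline{u_t(x)}\,u_t(x+z)\,\md x=\int e^{iz\xi}\nu_t(\md\xi),
\]
where $\nu_t$ is an absolutely continuous probability measure with second moment $vI/4$. Define
\begin{align*}
\phi_t(\lambda)&=\E[c_t(\lambda Z)]=\int e^{-\lambda^2\xi^2/2}\nu_t(\md\xi),\\
\psi_t(\lambda)&=\E[Z^2c_t(\lambda Z)]=\int(1-\lambda^2\xi^2)e^{-\lambda^2\xi^2/2}\nu_t(\md\xi).
\end{align*}
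Both have modulus at most one. With $\lambda=\ell/\sqrt{dI}$, Part 2 of Proposition \ref{prop.rep} and the proof of Theorem \ref{thm.gauss} give
\begin{equation}
\label{eq.Q}
\frac{Q_g^{(d)}(\ell)}{\kappa_g}=\ell^2\int\psi_t(\lambda)\phi_t(\lambda)^{d-1}\mu_g(\md t),\qquad
\frac{J_g^{(\infty)}(\ell)}{\kappa_g}=\ell^2\int e^{-v\ell^2/8}\mu_g(\md t).
\end{equation}

\textit{Bounded $\ell$.} As $\lambda\downarrow0$, the quantity $\{1-\phi_t(\lambda)\}/\lambda^2$ increases to $vI/8$. It is continuous in $t$ by dominated convergence, so Dini's theorem makes the convergence uniform for bounded $t$. Also $0\le1-\psi_t(\lambda)\le3\lambda^2vI/8$. Hence $\psi_t(\lambda)\phi_t(\lambda)^{d-1}\to e^{-v\ell^2/8}$, uniformly for bounded $(t,\ell)$.

By the standard truncation inequality for characteristic functions and Part 1 of Proposition \ref{prop.rep},
\[
\mu_g(|t|>T)\le\frac T2\int_{-2/T}^{2/T}\left(1-e^{-|r|/2}\right)\md r\le\frac1T
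\]
for every $g$. So the difference between the two expressions in \eqref{eq.Q} tends to zero, uniformly in $g$ and in bounded $\ell$.

\textit{Large $\ell$.} The second expression in \eqref{eq.Q} is at most $\ell^2e^{-\ell^2/8}$. By Part 3 of Proposition \ref{prop.rep}, the first is at most $\ell^2\phi_0(\lambda)^{d-1}$, where the subscript now means $t=0$.

We may assume that $\epsilon\le1$. For $X$ with density $f$, the Cauchy--Schwarz and Markov inequalities give
\[
c_0(z)\le2\,\mathbb P(|X|\ge|z|/2)^{1/2}\le C|z|^{-\epsilon/2},
\]
so $\phi_0(\lambda)\le C'\lambda^{-\epsilon/2}$. The function $-\log\phi_0(\lambda)/\log(1+\lambda^2)$ is thus bounded away from zero as $\lambda\to\infty$. It is continuous and positive on $(0,\infty)$, and tends to $I/8$ at zero. So its infimum, $\zeta$, is positive.

Once $d\ge2$ and $n:=\zeta(d-1)\ge2$, Bernoulli's inequality gives
\[
\ell^2\phi_0(\lambda)^{d-1}\le\frac{\ell^2}{(1+\lambda^2)^{n}}\le\frac{\ell^2}{(n\lambda^2/2)^2}\le\frac{16I^2}{\zeta^2\ell^2}.
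\]
Both expressions in \eqref{eq.Q} are therefore uniformly small for large $\ell$. This proves the uniform convergence.

\textit{Consequences.} Recall that $J_g^{(\infty)}(\ell)/\kappa_g=8j_g(\ell^2/8)$, and note that $\max j_g\ge j_0(s_*)>0$ for all $g$. So the efficiencies also converge uniformly in $g$ and $\ell$. By Part 1 of Lemma \ref{lem.gauss},
\[
\frac{j_g(s)}{\max j_g}\le\frac{j_0(s)}{j_0(s_*)}\quad(s\le s_*),\qquad
\frac{j_g(s)}{\max j_g}\le se^{1-s}\quad(s\ge1).
\]
Outside $[\ell_*-\delta,2\sqrt2+\delta]$, the limiting efficiency is therefore bounded away from one, uniformly in $g$. This locates the maximisers for large $d$. The last two claims follow from the bounds $0.9483$ and $0.9866$ in the proof of Theorem \ref{thm.gauss}. \qed

\end{document}
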